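# Hard-Wired Hierarchical Survivable Networks: The Trade-off Between Parallel Facilities and Back-up Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical survivable network, two customers may require a few high-grade paths and many more of lower grade. When routes are hard-wired, all of these paths need separate facilities. Balakrishnan, Magnanti, and Mirchandani introduced this *path-failure* model and analyzed some two-tier cases. We study the general model, with $L$ tiers, largest requirement $k$, and costs that need not be triangular.

If an edge may carry $m$ parallel facilities, a polynomial-time heuristic delivers a fraction $k^{-1/m}$ of every requirement. Its cost is at most $2L$ times optimal, and at most $2\mathrm e$ times optimal for proportional costs. The main theorem shows that this exponent is exact for every fixed $m$. Unless P = NP, no polynomial-time heuristic guarantees a fraction $k^{-1/m+\varepsilon}$ on instances that can be served in full with one facility per edge. This holds with two critical nodes, $m+1$ tiers, proportional costs, and an exponential allowance on cost.

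In particular, for fixed $L$, efficient heuristics that meet all requirements need $L$ parallel facilities in the worst case, unless P = NP. In terms of $k$, we show that $O(\log k/\log\log k)$ parallel facilities suffice at a polynomial cost ratio, while $\log k/(\log\log k)^{1+\varepsilon}$ do not, unless 3SAT has subexponential algorithms.

---

A network with several grades of service can recover from a failure in two ways. If its switches can join facilities of different grades, a back-up route may reuse the surviving parts of a premium route. If routes are hard-wired, the back-up needs its own facilities from end to end. Balakrishnan et al. (1998) call these the *edge-failure* and *path-failure* models.

The models differ when back-up paths may have a lower grade than the paths they protect. Cut constraints describe the first model but not the second, in which a poorly chosen premium route can block every back-up. For hard-wired partial back-up, Balakrishnan et al. obtained guarantees with two tiers, two paths, and triangular or $\mu$-direct costs. What can be guaranteed for the model as a whole?

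Much of the later work on multi-tier design concerns single connectivity, where the distinction does not arise (Charikar et al. 2004, Chuzhoy et al. 2008, Ahmed et al. 2018, Gholami and Hajiaghayi 2026). Work on routing shows that strict disjointness is hard to achieve when paths have different costs or priorities. Li et al. (1992) and Xu et al. (2006) prove hardness results for two paths, and Shepherd and Vetta (2017) prove polynomial inapproximability for maximum single-sink priority flow.

A planner faced with these results would lay a few parallel facilities, or accept fewer back-up paths. The two-path obstruction disappears as soon as two facilities per edge are allowed. Lower bounds that withstand such relaxations are known for multicommodity routing (Chuzhoy et al. 2007, Andrews et al. 2010), but they rely on many source–sink pairs competing for capacity. In survivable network design, different pairs share facilities freely.

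This paper shows that the tiers of a single pair create enough competition to defeat both remedies, and it finds the exact rate at which one remedy can be traded for the other. In the worst case, a polynomial-time heuristic can do essentially no better than to build a separate network for each tier. We know of no earlier hardness result for this model that permits parallel facilities.

Section 1 defines the model. Section 2 analyzes two heuristics built from standard tools. Section 3 develops the main construction, which forces the paths of successive tiers onto nested stretches of an undirected network. Section 4 uses it to prove the lower bounds, Theorems 8 and 9.

## 1. THE PATH-FAILURE MODEL

Let $G=(V,E)$ be an undirected graph. Grade 1 is the best of $L$ grades. A grade $l$ facility on edge $e$ costs $c_e^l$, where $c_e^1\ge\dots\ge c_e^L\ge0$. Costs are *proportional* if $c_e^l=w_la_e$. Each pair of nodes has integer requirements $0\le r_{st}^1\le\dots\le r_{st}^L$, and $k$ denotes the largest requirement. Logarithms have base 2 unless indicated.

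A *design* is a multiset of facilities. Its *multiplicity* is the largest number of facilities on one edge.

A *hard-wired system* for $s,t$ is a family of simple $s$-to-$t$ paths in which each path has its own facility on each of its edges. The grade of a path is the worst grade among its facilities. Systems for different pairs may share facilities.

A design has *shortfall* at most $\gamma\ge1$ if every pair has one hard-wired system that contains, for all $l$ simultaneously, at least $r_{st}^l/\gamma$ paths of grade $l$ or better.

The path-failure problem asks for a cheapest design with multiplicity 1 and shortfall 1. This definition extends the two-tier description of Balakrishnan et al. to arbitrary requirements. Let $Z^*$ be the optimal cost.

An **$(m,\gamma,\rho)$-heuristic** is a polynomial-time algorithm with the following guarantee. Whenever the path-failure problem is feasible, it returns a design, together with its hard-wired systems, that has multiplicity at most $m$, shortfall at most $\gamma$, and cost at most $\rho Z^*$.

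### 1.1. Two Relaxations

The first relaxation is the linear programming version of the edge-failure formulation. Write $x_e^l=\sum_{h\le l}u_e^h$, and let $\delta(S)$ be the set of edges leaving $S$.

**Problem [CUT]:**

$$Z_{\rm cut}=\min\ \sum_{l}\sum_{e}c_e^lu_e^l$$

subject to $u\ge 0$, $x_e^L\le1$ for all $e$, and

$$\sum_{e\in\delta(S)}x_e^l\ge r_{st}^l\qquad\text{for all } l \text{ and all } S \text{ with } s\in S,\ t\notin S .$$

The second concerns one pair $s,t$. Put $d_l=r^l_{st}-r^{l-1}_{st}$, with $r^0_{st}=0$. For a flow $y$, let $y(e)$ be the total amount that it sends over $e$ in both directions.

**Problem [FLOW]:**

$$Z_{\rm flow}=\min\ \sum_l\sum_e c_e^l\,y^l(e),$$

where $y^l$ is an $s$-to-$t$ flow of value $d_l$, and $\sum_l y^l(e)\le1$ for all $e$.

Both values are at most $Z^*$. For [FLOW], sort the pair's paths in an optimal design by grade, and assign the first $d_1$ to $y^1$, the next $d_2$ to $y^2$, and so on.

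## 2. HEURISTICS WITH PARALLEL FACILITIES

### 2.1. Building the Tiers Separately

For a single tier, the algorithm of Jain (2001) finds a set of edges that meets all edge-connectivity requirements and costs at most twice the value of the cut relaxation.

Given $m$, set $\gamma=1$ if $m\ge\min\{L,\lfloor\log k\rfloor+1\}$, and set $\gamma=k^{1/m}$ otherwise.

**Separate Tiers Heuristic.**

*Step 1.* For each $l$, apply Jain's algorithm with requirements $r^l$ and costs $c^l$. Install a grade $l$ facility on every edge of the resulting network $H_l$.

*Step 2.* For each pair, scan $l=1,\dots,L$. Whenever $r_{st}^l$ exceeds $\gamma$ times the number of paths taken so far, take $r_{st}^l$ edge-disjoint paths from $H_l$.

*Step 3.* On every edge with more than $m$ facilities, keep only the $m$ best.

**Theorem 1.** *If [CUT] is feasible, the Separate Tiers heuristic returns a design with multiplicity at most $m$ and shortfall at most $k^{1/m}$. The shortfall is 1 if $m\ge\min\{L,\lfloor\log k\rfloor+1\}$. The cost is at most $2LZ_{\rm cut}$. For proportional costs, merging tiers beforehand gives the same guarantees at cost at most $2\mathrm eZ_{\rm cut}$.*

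**Proof.** After tier $l$ is scanned, the pair has at least $r^l_{st}/\gamma$ paths of grade $l$ or better.

Let $q_1,q_2,\dots$ be the sizes of the batches that the pair takes. Then $q_1\ge1$ and $q_{a+1}>\gamma(q_1+\dots+q_a)$. If $\gamma=k^{1/m}$, a batch numbered $m+1$ would have more than $k$ paths. If $\gamma=1$, then $q_a\ge2^{a-1}$, so there are at most $\min\{L,\lfloor\log k\rfloor+1\}$ batches. In both cases the pair uses at most $m$ facilities on any edge. The best $m$ facilities can replace these without worsening any grade, which justifies Step 3.

Let $u$ be optimal for [CUT]. The vector $x^l$ is feasible for the single-tier relaxation, so $c^l(H_l)\le2\sum_ec_e^lx_e^l\le2Z_{\rm cut}$. Summing over $l$ gives the first cost bound.

For proportional costs, compute each $H_l$ using the lengths $a$, and divide the tiers into intervals. Treat an interval $[l',l'']$ as one tier with grade $l'$ and requirements $r^{l''}$. This only strengthens the requirements. The interval costs $w_{l'}a(H_{l''})$, and a shortest path computation finds the cheapest division.

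To bound its cost we use the random rounding of Charikar et al. (2004). Choose $\theta$ uniformly in $[0,1)$, and round each positive $w_l$ up to the next number $\hat w_l$ of the form $\mathrm e^{\theta+j}$ with $j$ an integer. Leave zero weights unchanged. Then $\mathbb E\,\hat w_l=(\mathrm e-1)w_l$.

Group the tiers with equal rounded weights. An interval $[l',l'']$ then costs at most $2\hat w_{l'}\sum_ea_ex_e^{l''}$. The variable $u_e^l$ contributes to the interval of $l$ and to the later intervals, whose rounded weights sum to at most $\hat w_l\,\mathrm e/(\mathrm e-1)$. The expected total is therefore at most $2\mathrm eZ_{\rm cut}$. □

**2.1.1. A Worst-case Example.** Step 2 also applies to a given edge-failure design, with $H_l$ equal to its edges of grade $l$ or better. Hence $\lfloor\log k\rfloor+1$ copies of each facility always suffice to hard-wire such a design. The following example shows that the logarithm is needed. Similar alternating attachments appear in Chuzhoy et al. (2008) and Gholami and Hajiaghayi (2026).

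**Proposition 2.** *For $k=3^{L-1}$, there is an edge-failure design for one pair that cannot be hard-wired with shortfall 1 using fewer than $1+\frac23\log_3k$ copies of each facility.*

**Proof.** Take a line $v_0,\dots,v_k$ of grade 1 edges. Join $v_i$ by two disjoint two-edge paths to $s$ if $i$ is even, and to $t$ if $i$ is odd. The grade of these attachments is the least $l$ for which $3^{L-l}$ divides $i$.

The attachments of grade $l$ or better alternate between $s$ and $t$ and divide the line into $3^{l-1}$ equal pieces. So the design meets the edge-failure requirements $r^l=3^{l-1}$, and every path of grade $l$ or better uses at least $3^{L-l}$ edges of the line.

In a hard-wired system, the average edge of the line therefore carries at least
$$\sum_l \frac{r^l-r^{l-1}}{3^{l-1}}=1+\tfrac23(L-1)$$
paths. □

### 2.2. Rounding the Flow Relaxation

Problem [FLOW] allows a smaller multiplicity. Fix an integer $b\ge2$, and consider one pair with $r^L=k$.

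**Flow Rounding Heuristic.**

*Step 1.* Solve [FLOW]. Split each $y^l$ into $d_l$ equal unit flows, and list these as $f_1,\dots,f_k$ in order of tier. Let $l(i)$ be the tier of $f_i$.

*Step 2.* Put $g_0=bf_1$. For $1\le a\le\lfloor\log_bk\rfloor$, put $g_a=b\sum_{b^{a-1}<i\le b^a}f_i$.

*Step 3.* For each $a$, find an integral flow with the same value as $g_a$, subject to capacities $\lceil g_a(e)\rceil$, that has minimum cost at grade $l(b^a)$. Decompose it into paths, and give each path its own facilities of that grade.

**Theorem 3.** *For one pair, Flow Rounding is a $(b+\lfloor\log_bk\rfloor,\,1,\,b)$-heuristic. If $p$ pairs have positive requirements, the same multiplicity and shortfall are attainable with cost ratio $pb$. In particular, multiplicity $O(\log k/\log\log k)$ is attainable with shortfall 1 and cost ratio $O(p\sqrt{\log k})$.*

**Proof.** The values of $g_0,\dots,g_a$ are integers that sum to $b^{a+1}$. If $r^l>0$, take $a=\lfloor\log_br^l\rfloor$. Then $l(b^a)\le l$, so more than $r^l$ paths have grade $l$ or better.

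By flow integrality, the flow found in Step 3 costs no more than $g_a$ at grade $l(b^a)$. Each $f_i$ occurring in $g_a$ has $l(i)\le l(b^a)$, so the total cost is at most $bZ_{\rm flow}$.

Since $\sum_ag_a(e)\le b$, the integer $\sum_a\lceil g_a(e)\rceil$ is less than $b+\lfloor\log_bk\rfloor+1$.

For several pairs, combine their designs and keep the best $b+\lfloor\log_bk\rfloor$ facilities on each edge. The last assertion follows with $b=1+\lceil\sqrt{\log k}\rceil$. □

## 3. FORCING THE TIERS TO OVERLAP

A low-grade path may use any edge available to a better grade, in either direction. Every structure built for one tier thus offers shortcuts to all later tiers. We make the number of paths grow quickly from tier to tier, and arrange the network so that the shortcuts around any one gadget are too few to carry them all. The use of nested intervals to accumulate load is in the spirit of Chuzhoy and Naor (2006).

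### 3.1. Gadget Trees

Fix integers $L\ge2$, $A\ge1$, and $\gamma\ge1$, and set
$$C=34AL,\qquad W_l=(C\gamma)^{l-1}.$$

A *template* is a loopless multigraph with two distinguished nodes, its *entry* and *exit*, and at most $A$ edges, called *links*. It has a set of *slots*, and each link belongs to one slot.

A *gadget tree* is a rooted tree with its root at level 1 and all its leaves at level $L$. Each vertex, called a *gadget*, has a template. The children of each gadget are ordered, which orders every level lexicographically. We build $G$ one level at a time, by three rules.

**Links.** A level $l$ gadget has a copy of each node of its template. These copies are its *hubs*. Each link $uv$ is replaced by $W_l$ internally disjoint paths $u,p,q,v$. We call $p$ and $q$ *ports*, $up$ and $qv$ *spokes*, and $pq$ a *segment*. If a segment is later subdivided, the term refers to the whole resulting path.

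**Placement.** The segments of the root are new, disjoint edges. Every other gadget has a *host* for each of its slots, and its hosts are distinct segments of its parent. The segments in a slot are created by subdividing the host, as follows.

- They lie in the interior of the host, one after another, with an edge between consecutive segments.
- The segments of one link are consecutive and alternate in direction. The edge between two of them therefore joins ports attached to the same hub.
- Children that share a host occupy disjoint stretches of it, in their given order.

**Series connection.** On each level, identify the exit of every gadget with the entry of the next. The first entry is $s$ and the last exit is $t$.

The graph $G$ is simple, and the segments of any one level are pairwise edge-disjoint.

Let $\tau(e)=l$ if $e$ is a spoke of level $l$, and $\tau(e)=1$ for all other edges. Let $G_l$ consist of the edges with $\tau(e)\le l$. The only requirements are
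$$r_{st}^l=W_1+\dots+W_l,\qquad\text{so that}\qquad (C\gamma)^{L-1}\le k\le2(C\gamma)^{L-1}. \tag{3.1}$$

We use the proportional costs
$$c_e^l=K^{\tau(e)-l},\qquad K=4^{|E|}. \tag{3.2}$$
A grade $l$ facility costs at most 1 on an edge of $G_l$ and at least $K$ elsewhere. In a design of cost less than $K$, every path of grade $l$ or better therefore lies in $G_l$.

### 3.2. Every Gadget Is Crossed

**Proposition 4.** *Suppose a design for this instance has multiplicity at most $L-1$, shortfall at most $\gamma$, and cost less than $K$. Then its hard-wired system has disjoint subfamilies $\mathcal P_1,\dots,\mathcal P_L$ with the following property. Call a link of level $l$* busy *if a path of $\mathcal P_l$ traverses one of its segments completely. In every gadget, the busy links contain a path from entry to exit.*

**Proof.** Put $U_1=1$ and $U_l=17ALW_{l-1}$ for $l\ge2$. At least one path of the system lies in $G_1$. For $l\ge2$, the number that lie in $G_l$ is at least
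$$W_l/\gamma=2U_l\ge U_1+\dots+U_l .$$
We can therefore choose disjoint subfamilies, with $\mathcal P_l$ consisting of $U_l$ paths in $G_l$.

The graph $G_1$ is a subdivision of the root's template, so the claim holds for the root.

Let $g$ be a gadget of level $l\ge2$. The interior nodes of a level $l$ segment have degree 2 in $G_l$, so a path of $\mathcal P_l$ uses all edges of such a segment or none. We may thus work in the graph as it stood when level $l$ was completed, in which these segments are single edges.

Let $R$ be the set of hubs of $g$ reachable from its entry by busy links, and suppose the exit is not in $R$. We exhibit a cut that $\mathcal P_l$ cannot cross.

For $h\le l$, let $g_h$ be the ancestor of $g$ on level $h$, with $g_l=g$. Call a gadget of level $h$ *early* if it precedes $g_h$ and *late* if it follows $g_h$. Children of early gadgets are early, and children of late gadgets are late. Assign the nodes to two sides:

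- Put $s$ and all hubs and ports of early gadgets on the $s$ side.
- Put $t$ and all hubs and ports of late gadgets on the $t$ side.
- Put a hub of $g$ on the $s$ side exactly when it is in $R$, and put each port of $g$ on the side of its hub.
- Put all remaining nodes on the $s$ side.

These rules agree at shared hubs. Indeed, $g_h$ lies between the early and the late gadgets of its level, and $R$ contains the entry of $g$ but not its exit.

Every edge is a spoke or joins two ports. In the latter case, the ports belong to one gadget, to a parent and its child, or to two siblings that are consecutive on a host. No spoke of $g$ crosses the cut. Neither does an edge that involves only early gadgets, or only late gadgets. The remaining edges are of four kinds.

1. *Edges incident to a port of $g_h$, for $h<l$.* This gadget has at most $2AW_h$ ports, each of degree at most 3. There are at most $6AW_h$ such edges.

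2. *Edges between consecutive children of $g_h$, for $h<l$, that are not both early or both late.* Children appear in order along each host, so there are at most two such edges per segment of $g_h$. The total is at most $2AW_h$.

3. *Edges between consecutive segments of $g$.* Such an edge can cross only if the two segments belong to different links. At most $A$ of them cross.

4. *Segments of $g$.* A segment crosses only if its link has exactly one end in $R$. That link is not busy, so no path of $\mathcal P_l$ uses the segment.

The paths of $\mathcal P_l$ thus have at most
$$8A\sum_{h<l}W_h+A\le17AW_{l-1}$$
edges on which to cross the cut. Since $|\mathcal P_l|=17ALW_{l-1}$, one of these edges carries at least $L$ paths. This contradicts the bound on multiplicity. □

### 3.3. A Worst-case Example for the Flow Relaxation

The simplest gadget tree shows that no rounding of [FLOW] at a comparable cost can improve the order of the multiplicity in Theorem 3.

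**Corollary 5.** *For every $L\ge2$, there is a one-pair instance with $k\le2(34L^2)^{L-1}$ and $Z_{\rm flow}\le|E|$ in which every design with shortfall 1 and cost below $4^{|E|}$ has multiplicity at least $L=\Omega(\log k/\log\log k)$.*

**Proof.** Take $A=L$ and $\gamma=1$. Every template consists of $L$ parallel links in one slot. Every segment of level less than $L$ hosts one child.

Send $1/L$ units of tier $l$ flow through each segment of level $l$. An edge lies in at most one segment per level, so this is feasible for [FLOW] and costs at most $|E|$.

Suppose the multiplicity of a design is less than $L$, and apply Proposition 4. Choose a root segment traversed by $\mathcal P_1$, then a segment of its child traversed by $\mathcal P_2$, and so on. These segments are nested, so the last one carries $L$ paths, a contradiction. □

## 4. LOWER BOUNDS FOR ALL HEURISTICS

In Corollary 5 the tiers can never avoid one another. We now choose templates so that they can avoid one another completely if a given formula is satisfiable, and must all meet on one edge if it is not.

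### 4.1. Conflicting Options

We use the following form of the low-error PCP theorem of Dinur et al. (2011).

> For every $0<\beta<1$ there are a constant $D$ and a polynomial-time algorithm that converts a 3SAT formula of sufficiently large size $N$ into a system of constraints. Each constraint involves at most $D$ variables and is given by the list of its satisfying tuples. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than a fraction $2^{-(\log N)^\beta}$ of the constraints.

An *option* is a constraint together with one of its satisfying tuples. Let $M=N^{O(1)}$ be the number of options. As in Feige et al. (1996), two options *conflict* if they give different values to a common variable. A *transversal* consists of one option for each constraint. We will turn sets of pairwise conflicting options into load, as Chekuri and Khanna (2004) do with cliques in vector scheduling.

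**Proposition 6.** *Let $L\ge2$ satisfy $L^D\le2^{(\log N)^\beta}$. If the formula is satisfiable, some transversal has no conflicts. Otherwise, every transversal contains $L$ pairwise conflicting options.*

**Proof.** A satisfying assignment of the system gives a transversal without conflicts.

Conversely, suppose a transversal has no $L$ pairwise conflicting options. Then it gives each variable fewer than $L$ distinct values. Choose one of these at random, independently for each variable. Every constraint is satisfied with probability greater than $L^{-D}\ge2^{-(\log N)^\beta}$, so the formula is satisfiable. □

We may assume that every constraint has an option and that some $L$ options are pairwise conflicting. If either condition fails, Proposition 6 decides the formula directly.

### 4.2. The Reduction

In each gadget, the paths will skip one slot and choose a transversal. Skipping lets them avoid one occupied host. If the formula is satisfiable, they never face more than one. If it is not, then on every level after the first some gadget has all its hosts occupied.

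**Templates.** A gadget of level $l$ has a slot set $J$ of size $L+2-l$. The root has $J=\{1,\dots,L+1\}$. The template is a series-parallel graph:

- It has one *branch* for each $i\in J$. The branches are in parallel between entry and exit.
- Branch $i$ has one *block* for each constraint. The blocks are in series.
- A block has one path for each option $o$ of its constraint. These paths are in parallel.
- In branch $i$, the path for $o$ has one link $(i,o,j)$ for each $j\in J\setminus\{i\}$. This link belongs to slot $j$.

We take $A=L(L+1)M$. A simple path from entry to exit is specified by a branch $i$ and a transversal $T$. It consists of the links
$$(i,o,j),\qquad o\in T,\ j\in J\setminus\{i\}. \tag{4.1}$$

**Children.** Consider a gadget of level less than $L$. Choose $i\in J$ and pairwise conflicting options $o_j$, one for each $j\in J\setminus\{i\}$. For each such $j$, choose a segment $\sigma_j$ of the link $(i,o_j,j)$. Every combination of these choices defines one child, with slot set $J\setminus\{i\}$ and hosts $\sigma_j$. Order the children arbitrarily.

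A gadget of level less than $L$ has at least one child and at most $(L+1)(Mk)^L$. Since $L\le M$, the instance can be built in time $(Mk)^{O(L^2)}$.

**Proposition 7.** *Let $L$ be as in Proposition 6.*

*(a) If the formula is satisfiable, then $Z^*\le|E|$.*

*(b) Otherwise, no design has multiplicity at most $L-1$, shortfall at most $\gamma$, and cost less than $4^{|E|}$.*

**Proof.** (a) Let $T$ be a transversal without conflicts. We route $W_l$ paths in $G_l$, for $l=1,\dots,L$ in turn. Call a host of a level $l$ gadget *occupied* if it shares an edge with a path of an earlier tier. We maintain the following invariant:

$$\text{every gadget has at most one occupied host.} \tag{4.2}$$

The root has no hosts, so (4.2) holds on level 1. Suppose it holds on level $l$. In each gadget of that level, let $i^*$ be the slot of the occupied host, or any slot if there is none.

Send $W_l$ paths from entry to exit along the links (4.1) given by $i^*$ and $T$, with one path on each segment of each such link. Concatenate these paths across the level. They are edge-disjoint. They also avoid all earlier paths, since they use only level $l$ spokes and segments outside the occupied hosts.

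Now consider a child, defined by a branch $i$, options $o_j$, and hosts $\sigma_j$. Segments of level $l$ are edge-disjoint. Hence $\sigma_j$ is occupied only if a tier $l$ path traverses it, or if it lies in the occupied host of the parent. The latter requires $j=i^*$.

*Case 1: $i=i^*$.* The child has no slot $i^*$. A tier $l$ path traverses $\sigma_j$ only if $o_j\in T$. The options $o_j$ conflict pairwise, so at most one of them is in $T$.

*Case 2: $i\ne i^*$.* The tier $l$ paths do not use branch $i$ of the parent. Only $\sigma_{i^*}$ can be occupied.

Thus (4.2) holds on level $l+1$. When all tiers have been routed, install grade $l$ facilities on the tier $l$ paths. The design has multiplicity 1 and shortfall 1. By (3.2), each facility costs at most 1.

(b) Suppose such a design exists, and take the subfamilies of Proposition 4. We show by induction that every level $l$ has a gadget with this property: each of its hosts is traversed completely by a path from each of $\mathcal P_1,\dots,\mathcal P_{l-1}$. The root has the property vacuously.

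Let $g$ be such a gadget of level $l<L$. By Proposition 4, the links (4.1) of $g$ are all busy for some branch $i$ and some transversal $T$. Since $|J|-1\le L$, Proposition 6 gives pairwise conflicting options $o_j\in T$, one for each $j\in J\setminus\{i\}$.

Choose in each link $(i,o_j,j)$ a segment $\sigma_j$ traversed by a path of $\mathcal P_l$. If $l>1$, this segment lies in a host of $g$, so it is also traversed by a path from each earlier subfamily. The child with hosts $\sigma_j$ has the required property.

At level $L$, Proposition 4 gives one more traversed segment inside a host of the gadget so obtained. That segment carries a path from each of the $L$ disjoint subfamilies. This contradicts the bound on multiplicity. □

### 4.3. The Thresholds

Since $2^{|E|}|E|<4^{|E|}$, any $(L-1,\gamma,2^{|E|})$-heuristic distinguishes the two cases of Proposition 7. We run it for its polynomial time bound and check the design and paths that it returns. It remains to choose $L$ and $\gamma$.

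**Theorem 8.** *Fix an integer $m\ge1$ and a real number $0<\varepsilon<1/m$. Unless P = NP, the path-failure problem has no*
$$\big(m,\ k^{1/m-\varepsilon},\ 2^{|E|}\big)\text{-heuristic}.$$
*This holds even for simple undirected graphs with $m+1$ tiers, proportional costs, and requirements between only two nodes.*

**Proof.** Take $\beta=1/2$, $L=m+1$, $z=\lceil1/\varepsilon\rceil$, and $\gamma=(2C)^z$. Proposition 6 applies for large $N$. The numbers $C$, $\gamma$, and $k$ are polynomial in $N$, and so is the time needed to build the instance.

By (3.1),
$$k^{1/m}\le2C\gamma=\gamma^{1+1/z},$$
and hence $\gamma\ge k^{z/(m(z+1))}\ge k^{1/m-\varepsilon}$. The stated heuristic would therefore decide 3SAT in polynomial time. □

Theorems 1 and 8 give the same exponent $1/m$. For $m=1$, which is the model without edge duplication, no heuristic can guarantee shortfall $k^{1-\varepsilon}$, although one path per pair, of the best grade that the pair requests, gives shortfall at most $k$.

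For fixed $L\ge2$ and proportional costs, the two theorems also give a sharp transition. With $L$ parallel facilities, all requirements can be met within a factor $2\mathrm e$ of the optimal cost. With $L-1$, even an exponential factor is NP-hard to achieve.

**Theorem 9.** *Fix $\varepsilon>0$. Unless 3SAT can be solved in time $2^{N^{o(1)}}$, no heuristic with shortfall 1 and cost ratio $2^{|E|}$ achieves multiplicity at most*
$$\frac{\log k}{(\log\log k)^{1+\varepsilon}}$$
*for all large $k$. This holds even with proportional costs and requirements between only two nodes, when the number of tiers is part of the input.*

**Proof.** Choose $\beta<1$ with $\beta(1+\varepsilon)>1$. Take $\gamma=1$ and $L=\lfloor2^{(\log N)^\beta/D}\rfloor$.

Then $C=N^{O(1)}$, and (3.1) gives $L-1\le\log k=O(L\log N)$. In particular, $\log\log k=\Omega((\log N)^\beta)$. For large $N$,
$$\frac{\log k}{(\log\log k)^{1+\varepsilon}}=O\!\left(L(\log N)^{1-\beta(1+\varepsilon)}\right)\le L-1 .$$

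The instance is built in time $(Mk)^{O(L^2)}=N^{O(L^3)}=2^{N^{o(1)}}$. The heuristic would decide the formula in time polynomial in this quantity. □

### 4.4. Extensions

Both theorems remain true if every other node must also be connected at the lowest grade, as in the Cycle + Tree models of Balakrishnan et al. In Proposition 7(a), add a grade $L$ facility to every unused edge. The graph is connected, and the cost remains at most $|E|$.

The result can also be stated without costs. Suppose we are given nested undirected graphs $G_1\subseteq\dots\subseteq G_L$ and must route a prescribed number of $s$-to-$t$ paths in each. If each graph can carry its own paths disjointly, then routing them separately puts at most $L$ paths on an edge. By Proposition 7, for every fixed $L\ge2$ it is NP-hard to distinguish instances that need only one path per edge from instances that need $L$. Thus $L$ is the exact approximation threshold for the congestion of integral priority flows with $L$ classes, one source, and one sink.

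## 5. CONCLUSION

Table I collects the bounds for the path-failure model.

**Table I.** Guarantees and limits for polynomial-time heuristics

| Objective | Attainable | Cost ratio attained | Not attainable at cost ratio $2^{\lvert E\rvert}$ |
|---|---|---|---|
| Shortfall, for fixed multiplicity $m$ | $k^{1/m}$ | $2L$, or $2\mathrm e$ if proportional | $k^{1/m-\varepsilon}$, unless P = NP |
| Multiplicity at shortfall 1, for fixed $L$ | $L$ | $2L$, or $2\mathrm e$ if proportional | $L-1$, unless P = NP |
| Multiplicity at shortfall 1, for arbitrary $L$ | $O(\log k/\log\log k)$ | $O(p\sqrt{\log k})$ for $p$ pairs | $\log k/(\log\log k)^{1+\varepsilon}$, unless 3SAT is subexponential |

The lower bounds use large requirements and costs that are not triangular. They therefore leave room for better heuristics when $k$ is fixed or the triangle inequality holds.

Two gaps also remain in the last row of the table. One is the factor $(\log\log k)^\varepsilon$ between the upper and lower bounds. The other concerns many pairs: we obtain a cost ratio independent of their number at multiplicity $\lfloor\log k\rfloor+1$, but not at multiplicity $O(\log k/\log\log k)$.
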